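\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\hat{\mathcal{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}

\title{A Multiplier-Free Proof of Tightness for\\ Penalized Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Madani, Kheirandishfard, Lavaei and Atamt\"urk showed that the penalized semidefinite relaxation of a quadratically-constrained quadratic program (QCQP) has a unique solution, which is feasible for the QCQP, provided that the penalty is large and is centered at a regular point near the feasible set. We give a short proof of this theorem that uses neither Lagrange multipliers nor duality. The main step is an explicit feasible segment that lowers the objective unless the lifted variable satisfies $X=xx^\top$. The argument covers every $r\times r$ relaxation. For $r<n$, it also replaces the coefficient $\binom{n-1}{r-1}$ in the distance condition by $\sqrt n$.

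\medskip
\noindent\textbf{Keywords:} semidefinite programming, non-convex optimization, convex relaxation, feasible directions.

\noindent\textbf{Mathematics Subject Classification:} 90C22, 90C26.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of feasible points from convex relaxations of quadratically-constrained quadratic programs (QCQPs). A semidefinite programming (SDP) relaxation substitutes a matrix variable $X$ for the product $xx^\top$, and its solution may violate the original constraints when $X\ne xx^\top$. Madani, Kheirandishfard, Lavaei and Atamt\"urk \cite{MKLA} address this with a linear penalty built from an initial point. Their main result \cite[Theorem~2]{MKLA} says that a large penalty forces a unique solution with $X=xx^\top$, as long as the initial point is regular and lies within an explicit distance of the feasible set.

The proof in \cite{MKLA} builds a dual certificate in six lemmas. It takes a minimizer of an auxiliary non-convex problem, shows that this point is regular, invokes the Karush--Kuhn--Tucker (KKT) theorem, and bounds the multipliers. It then splits the Hessian of the Lagrangian into $\binom nr$ blocks to place it in the dual cone, and checks the optimality conditions of the SDP. The later analysis of the parabolic relaxation \cite{MAKA}, which includes explicit penalty bounds, also proceeds through multipliers. So does the stability theory of Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} for equality-constrained problems and the full SDP relaxation.

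Another line of work proves exactness by moving a relaxed solution. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK1,WK2} obtain suitable directions from the faces of the set of convex Lagrange multipliers, and Zhou and Low \cite{ZL} use paths from relaxed points to the non-convex feasible set. Our proof is in this spirit, with a direction that comes from a single linear system.

\subsection{Contributions}

We prove the theorem of \cite{MKLA} in full by working only with the primal convex problem. The idea is to shrink the residual $X-xx^\top$ and to move $x$ so that the relevant constraint values stay fixed. Under the distance condition, the first change saves more penalty than the second costs. Hence every optimal solution has zero residual, and uniqueness follows by taking a midpoint. The auxiliary non-convex problem, both KKT systems, the multiplier estimate and the dual cone are no longer needed. The only tools are linear algebra and the existence of a minimum on a compact set.

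Two elementary estimates are adapted from \cite[Lemmas~1 and~2]{MKLA} and proved again here: the comparison with a nearest feasible point, and the perturbation bound for the Jacobian. Deducing uniqueness from the rank of all optimal solutions is standard; see, e.g., \cite{CAPT}.

As a by-product, the proof gives a weaker distance condition for the $r\times r$ relaxations with $r<n$. An example shows that the resulting constant is best possible for $r=n\ge2$, and for $r=2$ when $n$ is a power of four.

\subsection{Notations}

We write $\Sym_n$ for the real symmetric $n\times n$ matrices, with inner product $\langle M,Y\rangle=\tr(MY)$ and Frobenius norm $\|\cdot\|_{\mathrm F}$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. A matrix $J$ with linearly independent rows has the right inverse $J^\dagger=J^\top(JJ^\top)^{-1}$, whose norm is the reciprocal of the least singular value $\sigma_{\min}(J)=\min_{\|\nu\|=1}\|J^\top\nu\|$.

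For $2\le r\le n$ (or $r=n=1$), let $\cC_r$ consist of the members of $\Sym_n$ all of whose $r\times r$ principal submatrices are positive semidefinite. This is a closed convex cone containing every positive semidefinite matrix. Set
\[
\kappa\triangleq
\begin{cases}
1, & r=n,\\
\sqrt n, & r<n.
\end{cases}
\]
Then $\kappa\le\binom{n-1}{r-1}$, because $2\le r<n$ implies $\binom{n-1}{r-1}\ge n-1\ge\sqrt n$.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the QCQP and its relaxations. Section~\ref{sec:pen} states the theorems, proves them, and examines the sharpness of the constant. Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\cI$ and $\cE$ be disjoint finite index sets, and let $q_k(x)=x^\top A_kx+2b_k^\top x+c_k$, with $A_k\in\Sym_n$, for $k\in\{0\}\cup\cI\cup\cE$. The problem of interest is
\begin{equation}\label{qcqp}
\underset{x\in\R^n}{\text{minimize}}\ \ q_0(x)
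\qquad\text{s.t.}\qquad
q_k(x)\le0\ \ (k\in\cI),\qquad q_k(x)=0\ \ (k\in\cE).
\end{equation}
Its feasible set $\cF$ is closed, and is assumed to be non-empty.

\begin{definition}[Jacobian and LICQ]
For $\mathcal Q\subseteq\cI\cup\cE$, let $\cJ_{\mathcal Q}(x)$ be the matrix with rows $\nabla q_k(x)^\top=2(A_kx+b_k)^\top$, $k\in\mathcal Q$. The linear independence constraint qualification (LICQ) holds at $x\in\cF$ if these rows are linearly independent for $\mathcal Q=\{k\in\cI\cup\cE: q_k(x)=0\}$.
\end{definition}

\subsection{Convex relaxation}

Each $q_k$ lifts to an affine function of $(x,X)\in\R^n\times\Sym_n$:
\begin{equation}\label{lift}
\bar q_k(x,X)\triangleq\langle A_k,X\rangle+2b_k^\top x+c_k
=q_k(x)+\langle A_k,X-xx^\top\rangle .
\end{equation}
The $r\times r$ SDP relaxation of \eqref{qcqp} uses $\bar q_k$ in place of $q_k$ and requires the \emph{residual} $X-xx^\top$ to lie in $\cC_r$. On this cone, the trace controls the size of a matrix:
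\begin{equation}\label{cone}
\|Y\|_{\mathrm F}\le\tr Y,
\qquad
|\langle M,Y\rangle|\le\kappa\|M\|\tr Y
\qquad(Y\in\cC_r,\ M\in\Sym_n).
\end{equation}
Indeed, $Y_{ii}\ge0$, and summing $Y_{ij}^2\le Y_{ii}Y_{jj}$ over $i$ and $j$ gives the first inequality (see \cite{BDSS} for a systematic use of such sums of minors). For $r<n$, the second follows from Cauchy--Schwarz and $\|M\|_{\mathrm F}\le\sqrt n\|M\|$. For $r=n$, it holds because $Y$ and $\|M\|I\pm M$ are positive semidefinite.

\section{Penalized SDP}\label{sec:pen}

Given an initial point $\hat x\in\R^n$ and a parameter $\eta>0$, the penalized SDP of \cite{MKLA} is
\begin{equation}\label{sdp}
\begin{aligned}
\underset{x\in\R^n,\ X\in\Sym_n}{\text{minimize}}\quad
& f(x,X)\triangleq\bar q_0(x,X)+\eta\,(\tr X-2\hat x^\top x+\hat x^\top\hat x)\\
\text{s.t.}\qquad
& \bar q_k(x,X)\le0\ \ (k\in\cI),\qquad \bar q_k(x,X)=0\ \ (k\in\cE),\\
& X-xx^\top\in\cC_r .
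\end{aligned}
\end{equation}
It is called \emph{tight} if it has exactly one optimal solution $(x^*,X^*)$ and $X^*=x^*x^{*\top}$.

\subsection{Theoretical analysis}

We begin with feasible initial points.

\begin{theorem}[{\cite[Theorem~1]{MKLA}}]\label{thm1}
Suppose that LICQ holds at $\hat x\in\cF$. Then, for all sufficiently large $\eta$, problem \eqref{sdp} is tight, $x^*\in\cF$, and $q_0(x^*)\le q_0(\hat x)$.
\end{theorem}

The main theorem allows $\hat x$ to be infeasible. It involves three notions from \cite{MKLA}.

\begin{definition}[Distance function]
Let $d_\cF(\hat x)\triangleq\min_{x\in\cF}\|x-\hat x\|$.
\end{definition}

\begin{definition}[Generalized LICQ]
The \emph{quasi-binding} constraints at $\hat x$ are indexed by
\[
\cB\triangleq\cE\cup\bigl\{k\in\cI:\
q_k(\hat x)+\|\nabla q_k(\hat x)\|\,d_\cF(\hat x)+\|A_k\|\,d_\cF(\hat x)^2\ge0\bigr\}.
\]
The generalized LICQ (GLICQ) holds at $\hat x$ if $\cJ_{\cB}(\hat x)$ has linearly independent rows. In that case $s(\hat x)\triangleq\sigma_{\min}(\cJ_{\cB}(\hat x))$, with $s(\hat x)=+\infty$ when $\cB$ is empty.
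\end{definition}

\begin{definition}[Pencil norm]
Let $P(\nu)\triangleq\sum_{k\in\cI\cup\cE}\nu_kA_k$ and $\|P\|\triangleq\max_{\|\nu\|\le1}\|P(\nu)\|$. A vector $\nu$ indexed by $\cB$ is extended by zeros.
\end{definition}

\begin{theorem}\label{thm2}
Suppose that GLICQ holds at $\hat x\in\R^n$ and that
\begin{equation}\label{hyp}
2(1+\kappa)\,\|P\|\,d_\cF(\hat x)<s(\hat x).
\end{equation}
Then, for all sufficiently large $\eta$, problem \eqref{sdp} is tight and $x^*\in\cF$.
\end{theorem}

Since $\kappa\le\binom{n-1}{r-1}$, this contains \cite[Theorem~2]{MKLA}, which reaches the same conclusion under GLICQ and
\[
d_\cF(\hat x)<\left[1+\binom{n-1}{r-1}\right]^{-1}\frac{s(\hat x)}{2\|P\|}.
\]

\subsection{Proof of theorems}

Assume the hypotheses of Theorem~\ref{thm2}, and abbreviate $d=d_\cF(\hat x)$, $s=s(\hat x)$ and $p=\|P\|$. The penalty term equals $\eta\|x-\hat x\|^2+\eta\tr(X-xx^\top)$. In view of this and \eqref{lift}, we may translate $x$, keeping the residual fixed, and assume that $\hat x=0$. Thus $f=\bar q_0+\eta\tr X$.

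Fix $\rho>d$ so close to $d$ that
\begin{equation}\label{rho}
2(1+\kappa)p\rho<s
\qquad\text{and}\qquad
q_k(x)<0\ \text{ whenever } k\in\cI\setminus\cB,\ \|x\|\le\rho .
\end{equation}
This is possible by \eqref{hyp} and the definition of $\cB$, since $q_k(x)\le q_k(0)+\|\nabla q_k(0)\|\rho+\|A_k\|\rho^2$ for $\|x\|\le\rho$. The \emph{reduced problem} is \eqref{sdp} with the constraints $k\in\cI\setminus\cB$ deleted. We first locate its solutions.

\begin{lemma}\label{lem1}
For all sufficiently large $\eta$, the reduced problem has an optimal solution, and every optimal solution satisfies $\|x\|\le\rho$.
\end{lemma}

\begin{proof}
Every feasible point has $X\in\cC_r$ and $\|x\|^2\le\tr X$. By \eqref{cone}, it therefore satisfies $|\bar q_0(x,X)|\le\alpha(1+\tr X)$, where $\alpha\triangleq\kappa\|A_0\|+\|b_0\|+|c_0|$. Pick $z\in\cF$ with $\|z\|=d$. The feasible points with $f(x,X)\le f(z,zz^\top)$ form a non-empty closed set, on which
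\[
(\eta-\alpha)\tr X\le(\eta+\alpha)d^2+2\alpha .
\]
If $\eta>\alpha(2+\rho^2+d^2)/(\rho^2-d^2)$, this gives $\|x\|^2\le\tr X\le\rho^2$. The set is then compact by \eqref{cone}, and both claims follow.
\end{proof}

The second lemma is the main step. It trades residual for a displacement of $x$.

\begin{lemma}\label{lem2}
For all sufficiently large $\eta$, every optimal solution $(x,X)$ of the reduced problem with $\|x\|\le\rho$ satisfies $X=xx^\top$.
\end{lemma}

\begin{proof}
Put $Y=X-xx^\top$ and $J=\cJ_{\cB}(x)$, and let $\cA(D)=(\langle A_k,D\rangle)_{k\in\cB}$ for $D\in\Sym_n$. For every unit vector $\nu$ indexed by $\cB$,
\[
\|J^\top\nu\|=\|\cJ_{\cB}(0)^\top\nu+2P(\nu)x\|\ge s-2p\rho>0,
\qquad
\nu^\top\cA(Y)=\langle P(\nu),Y\rangle\le\kappa p\tr Y .
\]
Hence $J$ has linearly independent rows, and
\begin{equation}\label{step}
\|J^\dagger\cA(Y)\|\le\beta\tr Y,
\qquad\text{where}\quad\beta\triangleq\frac{\kappa p}{s-2p\rho}.
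\end{equation}
(If $\cB$ is empty, read $J^\dagger\cA(\cdot)=0$ and $\beta=0$.) The first part of \eqref{rho} gives $2\rho\beta<1$.

For $\varepsilon>0$, let $D=Y-\varepsilon I$ and $h=J^\dagger\cA(D)$, and consider the line
\[
x_t=x+th,\qquad X_t=X+t\,(xh^\top+hx^\top-D).
\]
The slope of $\bar q_k$ along this line is $\nabla q_k(x)^\top h-\langle A_k,D\rangle$, which is zero for $k\in\cB$ because $Jh=\cA(D)$. Moreover, for small $t>0$,
\[
X_t-x_tx_t^\top=(1-t)\,Y+t\,(\varepsilon I-t\,hh^\top)\in\cC_r .
\]
So $(x_t,X_t)$ is feasible for small $t>0$, and by optimality the slope of $f$ is non-negative:
\[
(\nabla q_0(x)+2\eta x)^\top h-\langle A_0+\eta I,D\rangle\ge0 .
\]
Letting $\varepsilon\to0$ and applying \eqref{cone} and \eqref{step}, we obtain
\[
\eta\tr Y
\le(\nabla q_0(x)+2\eta x)^\top J^\dagger\cA(Y)-\langle A_0,Y\rangle
\le(2\rho\beta\,\eta+\gamma)\tr Y,
\]
where $\gamma\triangleq2\beta(\rho\|A_0\|+\|b_0\|)+\kappa\|A_0\|$. If $\eta>\gamma/(1-2\rho\beta)$, this forces $\tr Y=0$, and then $Y=0$ by \eqref{cone}.
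\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\eta$ exceed the thresholds in Lemmas~\ref{lem1} and~\ref{lem2}. The reduced problem has optimal solutions, and each has the form $(x,xx^\top)$ with $\|x\|\le\rho$. By \eqref{rho}, each satisfies the deleted constraints, so $x\in\cF$. Hence \eqref{sdp} and the reduced problem have the same optimal solutions.

If $(x,xx^\top)$ and $(y,yy^\top)$ are both optimal, their midpoint has residual $\frac14(x-y)(x-y)^\top\in\cC_r$. It is also optimal, since $f$ and all $\bar q_k$ are affine. Its residual must therefore vanish, and $x=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Here $d_\cF(\hat x)=0$, so GLICQ coincides with LICQ and \eqref{hyp} holds. Theorem~\ref{thm2} applies, and $q_0(x^*)\le f(x^*,x^*x^{*\top})\le f(\hat x,\hat x\hat x^\top)=q_0(\hat x)$.
\end{proof}

\subsection{Sharpness of the distance condition}

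The following example, which the proofs do not use, shows that Theorem~\ref{thm2} can fail when \eqref{hyp} holds with equality.

\begin{example}
Take $A\in\Sym_n$, a unit vector $v$, and $Y_0\in\cC_r$ such that
\[
\|A\|=1,\qquad Av=v,\qquad\tr Y_0=1,\qquad\langle A,Y_0\rangle=-\kappa .
\]
Such data exist in the following two cases.
\begin{itemize}
\item For $r=n\ge2$, use $A=e_1e_1^\top-e_2e_2^\top$, $v=e_1$ and $Y_0=e_2e_2^\top$, where $e_1,e_2$ are coordinate vectors.
\item For $r=2$ and $n=4^m$, let $H$ be the $m$-th Kronecker power of the $4\times4$ matrix with $1$ on the diagonal and $-1$ elsewhere. Then $H$ has entries $\pm1$ and unit diagonal, so $H\in\cC_2$. Also $H^2=nI$ and $H\ne\sqrt n\,I$, so $H$ has a unit eigenvector $v$ with eigenvalue $-\sqrt n$. Use $A=-H/\sqrt n$ and $Y_0=H/n$.
\end{itemize}
Consider minimizing $-2v^\top x$ subject to $x^\top Ax=1$, with initial point $\hat x=av$ and $a=1+1/\kappa$. The matrix $M=I+A/\kappa$ is positive semidefinite, and $Mv=av$. For $x\in\cF$,
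\[
\|x-\hat x\|^2=(x-v)^\top M(x-v)+\kappa^{-2}.
\]
As $v\in\cF$, we get $d_\cF(\hat x)=1/\kappa$. Since $s(\hat x)=2a$ and $\|P\|=1$, the two sides of \eqref{hyp} are equal.

Now fix any $\eta>0$ and let $\tau=1+1/(a\eta)$. On the feasible set of \eqref{sdp} we have $\langle A,X\rangle=1$, and hence, with $Y=X-xx^\top$,
\[
f(x,X)=\eta\,(x-\tau v)^\top M(x-\tau v)+\eta\,\langle M,Y\rangle+\text{constant}.
\]
The first two terms are non-negative, the second by \eqref{cone}. Both vanish at the feasible point given by $x=\tau v$ and $Y=(\tau^2-1)Y_0/\kappa\ne0$. Thus \eqref{sdp} is not tight for any $\eta>0$.
\end{example}

\section{Conclusions}\label{sec:conc}

The tightness theorem of \cite{MKLA} follows from one feasible-direction computation in the relaxed problem. To first order, removing a unit of residual trace saves $\eta$ in penalty, while the displacement of $x$ that restores the constraints adds at most $2\rho\beta\eta$. The distance condition is exactly what allows $\rho$ to be chosen with $2\rho\beta<1$. The order $r$ of the relaxation affects the estimates only through \eqref{cone}, which is why $\sqrt n$ can take the place of the binomial coefficient.

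\end{document}
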